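# Ties as information in optimal value estimation: Sharp rates under an action gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khamaru, Xia, Wainwright and Jordan measure the difficulty of estimating an optimal $Q$-function by a variance functional, maximized over all optimal policies. We determine how far this benchmark can be improved when suboptimal actions are separated by a gap but optimal actions may be tied. Ties make the Bellman equations overdetermined, and the correct functional becomes the least energy of a *signed* flow through the optimal actions. We prove a lower bound in terms of this functional at every instance, and give one estimator that attains it, up to a logarithm, for large samples. With two actions and unit reward noise, the error can fall by a factor $(1-\gamma)^{-3/2}$, which removes all dependence on the horizon. Our upper bound has a second term that grows with the square root of the number of optimal state-action pairs. A further lower bound shows that no estimator avoids this term. Together, these results give the minimax rate, up to logarithms, over the whole transition from no improvement to full improvement.

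## 1 Introduction

Worst-case bounds say little about how hard a particular Markov decision process (MDP) is. For the optimal $Q$-function, Khamaru, Xia, Wainwright and Jordan [KXWJ21] proposed an instance-specific measure. Each optimal policy $\pi$ has a matrix $\nu(\pi)$ of standard deviations, and they proved a local minimax lower bound of order $\max_\pi\|\nu(\pi)\|_\infty/\sqrt N$ for $N$ samples. They matched it when the optimal policy is unique and $N$ is large relative to the optimality gap, and also under a Lipschitz condition. They conjectured that their algorithm remains optimal on general MDPs.

Their gap is defined relative to the *set* of optimal policies, so it makes sense in the presence of ties. Exact ties arise whenever a problem has a symmetry or several routes of equal cost. The maximum over policies suggests that ties can only make estimation harder. We show that under a gap condition they make it easier, and we determine by how much.

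### 1.1 Some background

Consider finite state and action sets $\mathcal X,\mathcal U$ and a discount factor $\gamma\in[1/2,1)$. Write $H=1/(1-\gamma)$ and $D=|\mathcal X||\mathcal U|$. A pair $z=(x,u)$ has a next-state distribution $P_z$ and a mean reward $r_z$, with $|r_z|\le r_{\max}$.

Each of $N$ samples supplies, for every $z$, a next state drawn from $P_z$ and a reward drawn from $\mathcal N(r_z,\sigma^2)$. All draws are independent, and $\sigma>0$ and $r_{\max}$ are known. The goal is to estimate, in $\ell_\infty$-norm, the solution of

$$\theta^\star(z)=r_z+\gamma P_zV^\star,\qquad V^\star(x)=\max_u\theta^\star(x,u).$$

Let $\mathcal Z^\star=\{(x,u):\theta^\star(x,u)=V^\star(x)\}$ be the set of optimal pairs, and let $m=|\mathcal Z^\star|$. The *action gap* $\Delta$ is the minimum of $V^\star(x)-\theta^\star(x,u)$ outside $\mathcal Z^\star$, with $\Delta=\infty$ if every pair is optimal. Define the noise level of a pair by

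$$s_z^2=\sigma^2+\gamma^2\operatorname{Var}_{P_z}(V^\star),$$

and put $\|d\|_s^2=\sum_z s_z^2d_z^2$.

For a deterministic optimal policy $\pi$, let $P^\pi$ be its transition matrix on pairs. The entry $\nu(\pi)(z)$ of [KXWJ21] is the $\|\cdot\|_s$-norm of row $z$ of $(I-\gamma P^\pi)^{-1}$. We write $\nu_{\max}$ and $\nu_{\min}$ for the largest and smallest values of $\|\nu(\pi)\|_\infty$ over these policies.

### 1.2 Contributions of this paper

**A flow functional.** Define the $m\times|\mathcal X|$ matrix $A$ by

$$(Af)_z=f(x)-\gamma P_zf,\qquad z=(x,u)\in\mathcal Z^\star. \tag{1}$$

On $\mathcal Z^\star$, the Bellman equations read $AV^\star=r$. Call $d\in\mathbb R^{\mathcal Z^\star}$ a *flow from $x$* if $A^\top d=e_x$. Every such flow satisfies $\langle d,r\rangle=V^\star(x)$. The discounted occupancy measure $d_x^\pi$ of an optimal policy is a nonnegative flow, but flows may also have negative entries. Set

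$$\omega(x)=\min_{A^\top d=e_x}\|d\|_s,\qquad \omega=\max\Big\{\max_x\omega(x),\ \max_{z\notin\mathcal Z^\star}s_z\Big\}. \tag{2}$$

The quantity $\omega(x)^2$ is a discounted analogue of effective resistance. If the optimal policy is unique, then $\omega\le\nu_{\max}\le2\omega$. With ties, $\omega$ can be far smaller.

**Upper and lower bounds.** Under a sample size condition like that of [KXWJ21], we obtain the rate

$$\min\Big\{\frac{\nu_{\min}}{\sqrt N},\ \ \frac{\omega}{\sqrt N}+\frac{\omega^2\sqrt m}{\sigma N}\Big\}, \tag{3}$$

up to logarithmic factors. There are three results.

- Theorem 1 shows that the term $\omega/\sqrt N$ is necessary at every instance, even when $\mathcal Z^\star$ is known.
- Theorem 2 attains (3) at every instance, without knowledge of $\mathcal Z^\star$, $\Delta$ or $\omega$.
- Theorem 3 shows that the whole expression (3) is minimax optimal, already for two actions.

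**Related work.** Later instance-dependent guarantees assume a Lipschitz condition [LYL+23], treat a single action [BM24], or take a supremum over local linearizations of the Bellman operator [MKW+22]. In statistical inference, ties are mainly studied as a source of nonregularity [LvdL16, Wei25, LLA+26]. For a single treatment decision, Xu and Guo [XG25] obtain an asymptotic variance bound that allows ties and attain it by smoothing over treatments. Mixing optimal policies yields only nonnegative flows, and Theorem 3 shows that these can be worse than signed flows by a factor $H^{3/2}$.

Several ideas used here are classical. For a fixed MDP with known $\mathcal Z^\star$, the quantity $\omega(x)^2$ is the efficient asymptotic variance under overidentifying moment restrictions [Han82, Cha87]. Its link to effective resistance is familiar from estimation on graphs [BH07]. Our estimator uses split-sample instrumental variables [AK95], and the last term of (3) is a form of the many-instrument effect [Bek94, NW09]. Our analysis is non-asymptotic and allows the number of unknowns to be comparable to the number of equations, with both much larger than $N$.

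**Notation.** The symbols $c,C,c_i$ denote positive universal constants. We write $b=\max V^\star-\min V^\star$ and

$$v=H^{3/2}r_{\max}+H\sigma,\qquad N_0=\max\Big\{H^3,\ \frac{v^2}{\min\{\sigma,\Delta\}^2}\Big\}.$$

An unmarked norm is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm.

## 2 Main results

We first state the instance-wise lower bound, then the upper bound, and finally the lower bound on the dependence on dimension.

### 2.1 Instance-dependent lower bounds

We use the two-point framework of [CL15, KXWJ21], but require the alternative to keep both the ties and the gap.

**Theorem 1.** *Let $\mathcal P$ be any MDP and let $N\ge100N_0$. There is an MDP $\mathcal P'$ with the same optimal pairs, action gap at least $\Delta/2$, and $\omega(\mathcal P')\le2\omega(\mathcal P)$, such that*

$$\inf_{\hat\theta}\ \max_{\mathcal Q\in\{\mathcal P,\mathcal P'\}}\ \sqrt N\,\mathbb E_{\mathcal Q}\|\hat\theta-\theta^\star(\mathcal Q)\|_\infty\ \ge\ \frac{\omega(\mathcal P)}{16}.$$

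The proof is in Section 3. The next lemma, proved in Appendix B.1, collects basic properties of the functional.

**Lemma 1.**

*(a) For any positive weights $w_z$, the matrix $G=A^\top\operatorname{diag}(w_z^{-2})A$ is positive definite, and*

$$\min_{A^\top d=e_x}\sum_z w_z^2d_z^2=(G^{-1})_{xx}=\max\Big\{f(x)^2:\ \sum_z (Af)_z^2/w_z^2\le1\Big\}.$$

*(b) We have $\sigma/(2\sqrt{|\mathcal U|})\le\omega\le\nu_{\min}\le\nu_{\max}\le3v$. Moreover, $\sigma\le\nu_{\min}$ and $b\le2v$.*

**Example 1 (Motion on a grid).** Let $H$ be an integer and let $\mathcal X=(\mathbb Z/H\mathbb Z)^k$ for a fixed $k$. Action $j\in\{1,\dots,k\}$ moves $x$ to $x+e_j$. Its mean reward is $h(x)-\gamma h(x+e_j)$, where $h$ is an unknown potential. Then $V^\star=h$ and every action is optimal. Appendix A shows that

$$\nu_{\min}^2\asymp\nu_{\max}^2\asymp\sigma^2H,\qquad \omega^2\asymp\sigma^2\cdot\begin{cases}H,&k=1,\\ \log H,&k=2,\\ 1,&k\ge3.\end{cases}$$

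Thus the benchmark $\nu_{\max}$ has the same order in every dimension, whereas $\omega$ records how many routes connect two states.

### 2.2 Instance-dependent upper bounds

#### 2.2.1 The estimator

Fix $\delta\in(0,1)$ and let $\ell=\log(2D/\delta)$. Divide the samples into eight equal batches.

**Step 1: Find the optimal pairs.** Let $\tilde\theta$ be the optimal $Q$-function of the empirical MDP from the first batch. Set $V_0(x)=\max_u\tilde\theta(x,u)$ and

$$\varepsilon=c_2v\sqrt{\ell/N},\qquad \hat{\mathcal Z}=\{(x,u):\tilde\theta(x,u)\ge V_0(x)-2\varepsilon\}.$$

Let $\hat s_z^2$ be $\sigma^2$ plus $\gamma^2$ times the unbiased sample variance of $V_0$ over the next states drawn at $z$. From now on, empirical versions of $A$ have their rows indexed by $\hat{\mathcal Z}$.

**Step 2: Refine with nonnegative flows.** For $t=1,2,3$, take two fresh batches, giving empirical versions $\tilde A$ and $(\hat A,\hat r)$. For each $x$, let $d_{t,x}$ minimize $\|d\|_{\hat s}$ subject to $d\ge0$ and $\tilde A^\top d=e_x$. Put

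$$V_t(x)=V_{t-1}(x)+\langle d_{t,x},\,\hat r-\hat AV_{t-1}\rangle.$$

Let $\rho$ be the maximum of $\sigma$ and all the values $\|d_{t,x}\|_{\hat s}$.

**Step 3: Use all the tie equations.** Divide the last batch into $J=2\lceil c_3\ell\rceil+1$ groups, each consisting of two halves of size $n\asymp N/\ell$. In each group, form $\tilde A$ from one half and $(\hat A,\hat r)$ from the other. Solve

$$\tilde A^\top W\hat A\,V=\tilde A^\top W\hat r,\qquad W=\operatorname{diag}(\hat s_z^{-2}), \tag{4}$$

returning zero if the system is singular. Let $V^{\rm IV}$ be the coordinatewise median of the $J$ solutions.

**Step 4: Combine.** Let $\hat V(x)$ be the projection of $V^{\rm IV}(x)$ onto the interval $V_3(x)\pm c_4\rho\sqrt{\ell/N}$. Output $\hat\theta(x,u)=\hat V(x)$ on $\hat{\mathcal Z}$. Elsewhere output $\hat\theta(z)=\hat r_z+\gamma\hat P_z\hat V$, using the first batch.

#### 2.2.2 Non-asymptotic guarantees

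**Theorem 2.** *There are universal constants $c_1,\dots,c_4$ such that, for every MDP and every $N\ge c_1\ell N_0$, with probability at least $1-\delta$,*

$$\|\hat\theta-\theta^\star\|_\infty\le C\min\Big\{\nu_{\min}\sqrt{\frac\ell N},\ \ \omega\sqrt{\frac\ell N}+\frac{\omega^2\sqrt m\,\ell}{\sigma N}\Big\}. \tag{5}$$

The proof is in Section 4.

**Comparing the upper and lower bounds.** Once $N\ge m\omega^2\ell/\sigma^2$, the bound (5) matches Theorem 1 up to a factor of order $\sqrt\ell$. In Example 1 with $k\in\{2,3\}$, this already happens when $N$ is of order $H^3\ell$.

For $\sigma\ge1$ and $r_{\max}=\|r\|_\infty$, the hypothesis of Theorem 2 follows, up to constants, from the sample size requirement in Setting UNQ of [KXWJ21]. Indeed, changing an optimal policy at a single state shows that their gap is at most ours.

Theorem 2 does not contradict their lower bound. The alternatives in that bound are unrestricted and may split a tie by an amount of order $N^{-1/2}$. Such alternatives need not satisfy our hypothesis. Over all MDPs, our estimator is therefore superefficient in the manner of Hodges. Over MDPs with a given gap, its guarantee is uniform.

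### 2.3 The dependence on dimension is necessary

The bounds of [KXWJ21] depend on dimension only through logarithms. One might hope to remove the factor $\sqrt m$ from (5) as well. This is impossible.

**Theorem 3.** *Let $\sigma=r_{\max}=1$. Fix an integer $M\ge1$ and parameters*

$$\Lambda\in[H,H^{3/2}],\qquad K\ge\max\{1,H/\sqrt M\},\qquad N\ge H^3.$$

*There is a finite family of MDPs with $3M+3$ states and two actions, in which every action is optimal, with the following properties.*

*(a) Every member satisfies $\omega\le22K$ and $c\Lambda\le\nu_{\min}\le\nu_{\max}\le2\Lambda$. It also has a state from which every nonnegative flow satisfies $\|d\|_s\ge c\Lambda$.*

*(b) For every estimator, there is a member on which, with probability at least $1/4$,*

$$\|\hat\theta-\theta^\star\|_\infty\ \ge\ c\min\Big\{\frac{\Lambda}{\sqrt N},\ \ \frac{K}{\sqrt N}+\frac{K^2\sqrt M}{N}\Big\}. \tag{6}$$

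The proof is in Section 5. Combining this theorem with Theorem 2 for $\delta=1/8$ gives the minimax rate.

**Corollary 1.** *With the parameters of Theorem 3, consider all two-action MDPs with $3M+3$ states, $\Delta\ge1$, $\nu_{\max}\le2\Lambda$ and $\omega\le22K$. If $N\ge CH^3\log(2M)$, the smallest error that can be guaranteed over this class with probability $7/8$ equals the right side of (6), up to a factor $C\log(2M)$.*

For instance, take $\Lambda=H^{3/2}$, $K=1$ and $M\ge H^2$. The benchmark $\nu_{\max}$ then has its worst-case order. Ignoring logarithms, the minimax error for $N\ge H^3$ has three regimes.

| Sample size | Minimax error | Gain over $\nu_{\max}/\sqrt N$ |
|---|---|---|
| $N\le M/H^3$ | $H^{3/2}/\sqrt N$ | none |
| $M/H^3\le N\le M$ | $\sqrt M/N$ | $\sqrt{H^3N/M}$ |
| $N\ge M$ | $1/\sqrt N$ | $H^{3/2}$ |

By Lemma 1(b), the ratio $\nu_{\max}/\omega$ is at most $CH^{3/2}$ for every two-action MDP with $\sigma=r_{\max}=1$. The last row is therefore the largest gain that Theorem 1 permits.

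## 3 Proof of Theorem 1

Let $t=1/(4\sqrt N)$. By Lemma 1(b) and the condition on $N$,

$$t\le\frac{\min\{\sigma,\Delta\}}{40v},\qquad t\omega\le\frac{\min\{\sigma,\Delta\}}{10}. \tag{7}$$

We prescribe a new value function $V'=V^\star+tf$ and shifts $a_z$, according to where the maximum in (2) is attained.

- If $\omega=\omega(x_0)$, use Lemma 1(a) to choose $f$ with $f(x_0)=\omega$ and $\sum_z(Af)_z^2/s_z^2=1$. The same lemma gives $\|f\|_\infty\le\omega$. Set $a_z=t(Af)_z$ on $\mathcal Z^\star$, and $a_z=0$ elsewhere.
- If $\omega=s_{z_0}$ with $z_0\notin\mathcal Z^\star$, set $f=0$, $a_{z_0}=t\omega$, and all other $a_z=0$.

In both cases $\sum_z a_z^2/s_z^2=t^2$.

**The alternative.** Put $\bar s_z^2=\sigma^2+\gamma^2\operatorname{Var}_{P_z}(V')$. By (7), $|\bar s_z-s_z|\le t\omega\le s_z/10$. Define

$$r'_z=r_z+\frac{\sigma^2a_z}{\bar s_z^2},\qquad P'_z(y)=P_z(y)\Big(1+\frac{\gamma a_z\,(V'(y)-P_zV')}{\bar s_z^2}\Big).$$

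Since $|a_z|\le ts_z$, the last fraction has absolute value at most $4t(b+2t\omega)/\sigma<1$. Hence $P'_z$ is a probability distribution and $P_z'\le2P_z$. By construction,

$$r'_z+\gamma P'_zV'=\theta^\star(z)+\gamma tP_zf+a_z.$$

For $z=(x,u)\in\mathcal Z^\star$, this equals $V'(x)$. For every other pair it is at most $V'(x)-\Delta+2t\omega$. Thus $V'$ is the optimal value function of $\mathcal P'=(P',r')$, the optimal pairs are unchanged, and the gap is at least $\Delta/2$. In both cases the two optimal $Q$-functions differ by $t\omega$ in some entry.

**The functional at the alternative.** Let $L$ be the matrix whose rows are the minimizing flows in (2), so that $LA=I$. If $A'$ is the matrix (1) for $\mathcal P'$, then $LA'=I-R$ with $R=\gamma L(P'-P)$.

We have $\|P'_z-P_z\|_1\le|a_z|/\bar s_z$, and each row of $L$ has Euclidean norm at most $\omega/\sigma$. By Cauchy–Schwarz, each row of $R$ has $\ell_1$-norm at most $2t\omega/\sigma\le1/5$. The rows of $(I-R)^{-1}L$ are therefore flows for $\mathcal P'$ with $\|\cdot\|_s\le5\omega/4$.

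Since $P'_z\le2P_z$, the noise levels of $\mathcal P'$ are at most $\sqrt2\,\bar s_z\le1.6s_z$. It follows that $\omega(\mathcal P')\le2\omega$.

**Testing.** Bound the Kullback–Leibler divergence of the transitions by their $\chi^2$-divergence. The divergence between the two $N$-sample laws is then at most

$$N\sum_z\frac{a_z^2}{\bar s_z^4}\Big(\frac{\sigma^2}{2}+\gamma^2\operatorname{Var}_{P_z}(V')\Big)\le N\sum_z\frac{a_z^2}{\bar s_z^2}\le4Nt^2=\frac14.$$

By Pinsker's inequality, their total variation distance is at most $1/2$. Le Cam's two-point bound shows that the two risks sum to at least $t\omega/2$. One of them is thus at least $\omega/(16\sqrt N)$. ∎

## 4 Proof of Theorem 2

We choose $c_2,c_3,c_4$ in this order, and then take $c_1$ sufficiently large. The proof uses three lemmas. The first two control Steps 1 and 2, and are proved in Appendix B.

**Lemma 2.** *With probability at least $1-\delta/3$, the first batch gives $\|V_0-V^\star\|_\infty\le\varepsilon$ and $\hat{\mathcal Z}=\mathcal Z^\star$, and for every $z$,*

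$$s_z/2\le\hat s_z\le2s_z,\qquad |\hat r_z+\gamma\hat P_zV^\star-\theta^\star(z)|\le Cs_z\sqrt{\ell/N}.$$

**Lemma 3.** *Given a first batch as in Lemma 2, with probability at least $1-\delta/3$,*

$$\|V_3-V^\star\|_\infty\le c_4\rho\sqrt{\ell/N}\qquad\text{and}\qquad\rho\le4\nu_{\min}.$$

The third lemma is the main step. The noise matrices in it can have spectral norm much larger than one, so a direct Neumann expansion does not apply. The proof rests on the fact that certain *squares* of these matrices are small.

**Lemma 4.** *Let $B\in\mathbb R^{m\times S}$ have orthonormal columns. Let $E,F\in\mathbb R^{m\times S}$ have rows $E_z,F_z$, and let $\zeta\in\mathbb R^m$. Suppose that the $2m$ blocks $E_z$ and $(F_z,\zeta_z)$ are independent and centered, with*

$$\mathbb E\|E_z\|^4\le\alpha^4,\qquad\mathbb E\|F_z\|^4\le\alpha^4,\qquad\mathbb E\zeta_z^4\le1.$$

*There is a universal $c_0>0$ such that the following holds whenever $\alpha^2\sqrt m\le c_0$. For each fixed unit vector $k$, with probability at least $9/10$, the system*

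$$(B+E)^\top(B+F)h=(B+E)^\top\zeta \tag{8}$$

*is nonsingular, and its solution satisfies $|\langle k,h\rangle|\le C(1+\alpha\sqrt m)$.*

### 4.1 Completing the proof

Condition on a first batch as in Lemma 2, and consider one group in Step 3. Let $G=A^\top WA$ and $k_x=G^{-1/2}e_x$. Lemma 1(a) and the bound $\hat s_z\le2s_z$ give $\|k_x\|\le2\omega$. Define

$$B=W^{1/2}AG^{-1/2},\qquad E=W^{1/2}(\tilde A-A)G^{-1/2},\qquad F=W^{1/2}(\hat A-A)G^{-1/2},$$

$$\zeta=\tfrac{\sqrt n}{6}\,W^{1/2}(\hat r-\hat AV^\star),\qquad h=\tfrac{\sqrt n}{6}\,G^{1/2}(V-V^\star).$$

Then $B^\top B=I$, and (4) is equivalent to (8). The independence and centering required by Lemma 4 follow from the sampling model.

It remains to check the moments. Each row of $E$ or $F$ is an average of $n$ independent copies of $-\gamma(k_Y-\mathbb Ek_Y)/\hat s_z$, where $Y\sim P_z$. These vectors have norm at most $4\omega/\sigma$. The fourth moment of their average is at most $3(4\omega/\sigma)^4/n^2$, so we may take

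$$\alpha=\frac{6\omega}{\sigma\sqrt n}.$$

The variable $\sqrt n(\hat r-\hat AV^\star)_z$ is a sum of two terms. The Gaussian term has fourth moment $3\sigma^4$. The transition term has fourth moment at most $3s_z^4+b^2s_z^2/n\le4s_z^4$, because $n\ge b^2/\sigma^2$. Minkowski's inequality and the bound $\hat s_z\ge s_z/2$ give $\mathbb E\zeta_z^4\le1$.

Suppose first that $\alpha^2\sqrt m\le c_0$. Since $V(x)-V^\star(x)=6\langle k_x,h\rangle/\sqrt n$, Lemma 4 shows that for each $x$, with probability at least $9/10$,

$$|V(x)-V^\star(x)|\le C\Big(\frac{\omega}{\sqrt n}+\frac{\omega^2\sqrt m}{\sigma n}\Big). \tag{9}$$

The groups are conditionally independent. By Hoeffding's inequality and a union bound, their median $V^{\rm IV}$ satisfies (9) at all states with probability at least $1-\delta/3$.

On the event of Lemma 3, the interval in Step 4 contains $V^\star(x)$. Therefore

$$|\hat V(x)-V^\star(x)|\le\min\Big\{8c_4\nu_{\min}\sqrt{\ell/N},\ |V^{\rm IV}(x)-V^\star(x)|\Big\}. \tag{10}$$

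As $n\asymp N/\ell$, this bounds $\|\hat V-V^\star\|_\infty$ by the right side of (5).

Suppose next that $\alpha^2\sqrt m>c_0$. Then $\omega^2\sqrt m\,\ell/(\sigma N)\ge c\sigma$, while $\nu_{\min}\sqrt{\ell/N}\le3v\sqrt{\ell/N}\le\sigma$. The first term in (10) now gives the same conclusion by itself.

This proves (5) on $\mathcal Z^\star$. For $z\notin\mathcal Z^\star$, Lemma 2 gives

$$|\hat\theta(z)-\theta^\star(z)|\le Cs_z\sqrt{\ell/N}+\|\hat V-V^\star\|_\infty,$$

and $s_z\le\omega\le\nu_{\min}$. The total failure probability is at most $\delta$. ∎

### 4.2 Proof of Lemma 4

Write $\lambda=\alpha\sqrt m$ and $\eta=\alpha\lambda\le c_0$. Taking $c_0\le1$ ensures that $\alpha\le1$. Define

$$\Pi=I-BB^\top,\quad \bar E=EB^\top E,\quad \bar F=FB^\top F,\quad w=FB^\top\zeta,\quad T_0=(E-\bar E)^\top\Pi.$$

**Second moments.** If a matrix $U$ with $m$ rows is independent of $E$, then cross terms vanish and

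$$\mathbb E\big[\|E^\top U\|_F^2\mid U\big]\le\alpha^2\|U\|_F^2. \tag{11}$$

The same holds for $F$, and for $\zeta$ with $\alpha$ replaced by $1$.

Row $z$ of $\bar F$ equals $\sum_{z'}\langle F_z,B_{z'}\rangle F_{z'}$. These summands are orthogonal in $L^2$: of any two distinct indices, one differs from $z$, and that row appears only once in the product. The summand $z'=z$ has second moment at most $\alpha^4$, because $\|B_z\|\le1$. The others contribute at most $\alpha^2\,\mathbb E\|BF_z\|^2\le\alpha^4$ in total.

The same calculation applies to $\bar E$. It also applies to $w$, using $\mathbb E[\|F_z\|^2\zeta_z^2]\le\alpha^2$. Hence

$$\mathbb E\|\bar E\|_F^2\le2\eta^2,\qquad \mathbb E\|\bar F\|_F^2\le2\eta^2,\qquad\mathbb E\|w\|^2\le2\lambda^2. \tag{12}$$

Note that $T_0$ depends only on $E$, while $\bar F$ and $w$ are independent of $E$. By (11), (12) and Markov's inequality, each of the following ten bounds fails with probability at most $1/100$:

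$$\|E\|_F\le15\lambda,\qquad\|\bar E\|_F\le15\eta,\qquad\|\bar F\|_F\le15\eta,\qquad\|w\|\le15\lambda,$$

$$\|E^\top\Pi\bar F\|_F\le10\alpha\|\bar F\|_F,\qquad\|E^\top\Pi w\|\le10\alpha\|w\|,$$

$$\|T_0F\|_F\le10\alpha\|T_0\|_F,\qquad\|T_0\zeta\|\le10\|T_0\|_F,$$

$$\|F^\top Bk\|\le10\alpha,\qquad|\langle Bk,\zeta\rangle|\le10.$$

Assume that all ten hold. Then $\|T_0\|_F\le30\lambda$, and

$$\|T_0F\|+\|T_0\bar F\|\le C\eta,\qquad\|T_0\zeta\|+\|T_0w\|\le C\lambda. \tag{13}$$

**Factorization.** We have $(E^\top B)^2=\bar E^\top B$ and $(B^\top F)^2=B^\top\bar F$. For small $c_0$, the matrices

$$J_E=(I-\bar E^\top B)^{-1},\qquad J_F=(I-B^\top\bar F)^{-1}$$

therefore exist and have norm at most $2$. It follows that

$$(I+E^\top B)^{-1}=J_E(I-E^\top B),\qquad(I+B^\top F)^{-1}=(I-B^\top F)J_F.$$

Set $T=(I+E^\top B)^{-1}E^\top\Pi=J_ET_0$. Then $TB=0$ and

$$(B+E)^\top=(I+E^\top B)(B^\top+T).$$

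Cancelling the invertible first factor turns (8) into

$$(I+B^\top F+TF)h=(B^\top+T)\zeta. \tag{14}$$

The matrix on the left equals $(I+R)(I+B^\top F)$, where $R=T(F-\bar F)J_F$. By (13), $\|R\|\le C\eta\le1/2$ for small $c_0$. So the system is nonsingular.

**The solution.** Subtracting $(I+B^\top F+TF)B^\top\zeta$ from both sides of (14) gives

$$h=B^\top\zeta+(I-B^\top F)J_F(I+R)^{-1}\big(T\zeta-B^\top w-Tw\big).$$

By (13), the last vector in parentheses has norm at most $C\lambda$. Also $\|k^\top(I-B^\top F)\|\le1+10\alpha\le11$. Hence $|\langle k,h\rangle|\le10+C\lambda$. ∎

## 5 Proof of Theorem 3

The construction has one state $y$ whose value is hard to estimate from its own transitions. Many other states each have two tied actions that reach $y$ with slightly different probabilities. These ties determine the value of $y$ accurately if the signs of the differences are known. The signs, however, must be learned from the data.

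### 5.1 The construction

Set

$$a=\frac{\Lambda}{\sqrt H},\qquad p=\frac1{2H},\qquad\tau=\frac1{4K\sqrt M},$$

$$t_*=\frac1{20}\min\Big\{\frac\Lambda{\sqrt N},\ \max\Big\{\frac K{\sqrt N},\frac{K^2\sqrt M}{N}\Big\}\Big\}.$$

Then $\sqrt H\le a\le H$ and $t_*\le1/20$. The family is indexed by $t\in\{0,t_*\}$ and $\xi\in\{\pm1\}^M$. Define $p_t$ by $\gamma p_t(a+t)=\gamma pa-t/H$. Then

$$0\le p-p_t=\frac{pt+t/(\gamma H)}{a+t}\le\frac{5t}{2Ha}\le\frac p2. \tag{15}$$

The states are $o,q,y$ and $o_i,q_i,x_i$ for $i=1,\dots,M$.

| State | Action | Next state | Mean reward |
|---|---|---|---|
| $o$ | both | $o$ | $0$ |
| $q$ | both | $q$ | $-a/H$ |
| $y$ | both | $q$ with probability $p_t$, else $y$ | $\gamma pa$ |
| $o_i$ | 1, 2 | $o_i$, $o$ respectively | $0$ |
| $q_i$ | 1, 2 | $q_i$, $q$ respectively | $-a/H$ |
| $x_i$ | 1 | $y$ with probability $\frac12+\tau\xi_i$, else $o$ | $-\gamma\tau\xi_it$ |
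| $x_i$ | 2 | $y$ with probability $\frac12$, else $o$ | $0$ |

All mean rewards lie in $[-1,1]$. Substitution shows that the function

$$V^\star(o)=V^\star(o_i)=0,\quad V^\star(q)=V^\star(q_i)=-a,\quad V^\star(y)=t,\quad V^\star(x_i)=\gamma t/2$$

satisfies the Bellman equation with equality for every action. So every action is optimal.

### 5.2 Proof of part (a)

At $y$, (15) gives $ca^2/H\le s_z^2\le3a^2/H$. At every other state, $s_z^2\le2$. Hence $\nu_{\max}\le H\max_zs_z\le2\Lambda$.

For a nonnegative flow $d$ from $y$, the equation $(A^\top d)(y)=1$ forces

$$d_{(y,1)}+d_{(y,2)}\ge\frac1{1-\gamma(1-p_t)}\ge\frac{2H}3.$$

Thus $\|d\|_s\ge c\Lambda$. In particular, $\nu_{\min}\ge c\Lambda$.

To bound $\omega$, take any $f$ with $\sum_z(Af)_z^2/s_z^2\le1$. The squares of the entries of $Af$ at states other than $y$ sum to at most $2$. For every $i$,

$$\gamma f(o)=H(Af)_{(o_i,1)}-(Af)_{(o_i,2)},$$

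$$\gamma\tau\big(f(y)-f(o)\big)=\xi_i\big[(Af)_{(x_i,2)}-(Af)_{(x_i,1)}\big].$$

Averaging over $i$ and applying Cauchy–Schwarz yields

$$|f(o)|\le\frac{4H}{\sqrt M}\le4K,\qquad|f(y)-f(o)|\le\frac4{\tau\sqrt M}=16K.$$

The states $q_i$ give $|f(q)|\le4K$ in the same way. Every remaining state has an action leading into $\{o,q,y\}$, so $\|f\|_\infty\le\sqrt2+20K\le22K$. By Lemma 1(a), $\omega\le22K$.

### 5.3 Proof of part (b)

Let $\mathbb P_t$ be the law of the data when $\xi$ is uniformly random. We bound $\mathrm{KL}(\mathbb P_{t_*}\|\mathbb P_0)$. Both laws are products over pairs, and they differ only at $y$ and at the pairs $(x_i,1)$.

By (15), the two pairs at $y$ contribute at most

$$2N\,\frac{(p-p_{t_*})^2}{p(1-p)}\le\frac{34Nt_*^2}{\Lambda^2}\le\frac{34}{400}.$$

At $(x_i,1)$, a sufficient statistic is $(Z_i,R_i)$, where $Z_i$ counts the transitions to $y$ and $R_i$ is $\sqrt N$ times the average reward. The law of $Z_i$ does not depend on $t$. Put

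$$\varphi_i=\mathbb E[\xi_i\mid Z_i],\qquad\mu=\gamma\tau t_*\sqrt N.$$

Given $Z_i$, the variable $R_i$ is standard normal under $\mathbb P_0$. Under $\mathbb P_{t_*}$, it is a mixture of $\mathcal N(\mp\mu,1)$ with weights $(1\pm\varphi_i)/2$. The conditional second moment of the likelihood ratio is therefore $\cosh\mu^2+\varphi_i^2\sinh\mu^2$. So this pair has $\chi^2$-divergence

$$\chi^2=\cosh\mu^2-1+\mathbb E[\varphi_i^2]\sinh\mu^2. \tag{16}$$

Pinsker's inequality bounds $\mathbb E\varphi_i^2$ by twice the mutual information of $\xi_i$ and $Z_i$. That information is at most $N\,\mathrm{KL}(\mathrm{Ber}(\frac12+\tau)\|\mathrm{Ber}(\frac12))\le4N\tau^2$. Thus

$$\mathbb E\varphi_i^2\le\min\Big\{1,\frac{N}{K^2M}\Big\}.$$

The definition of $t_*$ gives

$$t_*^2\le\frac{K^2}{400N}\max\Big\{1,\frac{K^2M}{N}\Big\},\qquad t_*^2\le\frac{K^2\sqrt M}{400N}.$$

For the second bound, square $t_*\le K/(20\sqrt N)$ if the first term attains the maximum in that definition. Otherwise multiply $t_*\le1/20$ by $t_*\le K^2\sqrt M/(20N)$.

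Since $\mu^2\le Nt_*^2/(16K^2M)$, it follows that

$$M\mu^2\,\mathbb E\varphi_i^2\le\frac1{6400},\qquad M\mu^4\le\frac1{6400^2}.$$

In particular $\mu\le1$, so (16) gives $M\chi^2\le M\mu^4+2M\mu^2\,\mathbb E\varphi_i^2<1/100$.

The total divergence is below $1/10$, and so the total variation distance is below $1/2$. Under $\mathbb P_t$ we have $\theta^\star(y,1)=t$ for every $\xi$. Any estimator therefore errs by at least $t_*/2$ with probability at least $1/4$ under one of the two mixtures, and hence on one member of the family. This proves (6). ∎

## 6 Discussion

Under an action gap, tied optimal actions supply additional equations for the value function. Their statistical worth is measured by the flow functional $\omega$, which can be smaller than $\nu_{\max}$ by the entire horizon factor $H^{3/2}$. Using these equations in full takes, in the worst case, of order $m\omega^2/\sigma^2$ samples per pair. This polynomial dependence on dimension has no counterpart when the optimal policy is unique.

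Our results concern exact ties and positive reward noise. They do not address the conjecture of [KXWJ21] for MDPs without a gap. The term $\omega/\sqrt N$ is optimal at every instance, whereas the term involving $\sqrt m$ is shown optimal only over classes of instances. An instance-wise description of that term remains open.

## Appendix A: Calculations for Example 1

Here $s_z=\sigma$ for all $z$. Any return to a state takes at least $H$ steps, and $\gamma^H\le e^{-1}$. So every row of $(I-\gamma P^\pi)^{-1}$ has squared Euclidean norm between $\sum_{t\ge0}\gamma^{2t}$ and $(1-e^{-1})^{-2}\sum_{t\ge0}\gamma^{2t}$. This gives $\|\nu(\pi)\|_\infty^2\asymp\sigma^2H$ for every $\pi$.

The characters of the torus diagonalize $A^\top A$. For an integer vector $n\in(-H/2,H/2]^k$, the eigenvalue is

$$\sum_{j=1}^k\big[(1-\gamma)^2+4\gamma\sin^2(\pi n_j/H)\big]\asymp\frac{1+\|n\|^2}{H^2}.$$

By Lemma 1(a), $\omega^2\asymp\sigma^2H^{2-k}\sum_n(1+\|n\|^2)^{-1}$. The sum has order $1$, $\log H$ and $H^{k-2}$ for $k=1$, $k=2$ and $k\ge3$, respectively.

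## Appendix B: Auxiliary lemmas

### B.1 Proof of Lemma 1

(a) The rows of $A$ selected by an optimal policy form the invertible matrix $I-\gamma P_\pi$, where $P_\pi$ is the transition matrix on states. So $G$ is positive definite.

For any flow $d$ from $x$ and any $f$, Cauchy–Schwarz gives

$$f(x)^2=\langle d,Af\rangle^2\le\Big(\sum_zw_z^2d_z^2\Big)f^\top Gf.$$

Equality holds for $f=G^{-1}e_x$ and $d_z=(Af)_z/w_z^2$. For this choice, both factors on the right equal $(G^{-1})_{xx}$.

(b) Take $w_z=s_z$. Each row of $A$ has Euclidean norm at most $2$, so $\operatorname{tr}G\le4m/\sigma^2$. Some state thus has $G_{xx}\le4|\mathcal U|/\sigma^2$. The inequality $(G^{-1})_{xx}\ge1/G_{xx}$ gives the lower bound on $\omega$.

Row $z$ of $(I-\gamma P^\pi)^{-1}$ is $e_z+\gamma\sum_yP_z(y)d_y^\pi$, and it equals $d_x^\pi$ when $z=(x,\pi(x))$. Hence

$$s_z\le\nu(\pi)(z)\le s_z+\max_y\|d_y^\pi\|_s,$$

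and $\max\{\omega,\sigma\}\le\nu_{\min}$.

For the upper bound we use the total variance argument of [AMK13]. For $z=(x,u)\in\mathcal Z^\star$,

$$\gamma^2\operatorname{Var}_{P_z}(V^\star)=\gamma^2P_z(V^\star)^2-(V^\star(x)-r_z)^2\le-\big(A(V^\star)^2\big)_z+2Hr_{\max}^2.$$

The flow $d=d_y^\pi$ is nonnegative with total mass $H$, and $\langle d,A(V^\star)^2\rangle=V^\star(y)^2\ge0$. Therefore

$$\|d\|_s^2\le H\sum_zd_zs_z^2\le H^2\sigma^2+2H^3r_{\max}^2\le2v^2.$$

Finally, $\|V^\star\|_\infty\le Hr_{\max}$ gives $s_z\le v$ and $b\le2v$. Thus $\nu_{\max}\le3v$. ∎

### B.2 Proof of Lemma 2

We use two published results.

- Suppose rewards are known and lie in $[0,1]$, and $n\ge CH^3\ell$ transitions are drawn per pair. With probability at least $1-\delta$, the optimal $Q$-function of the empirical MDP has $\ell_\infty$-error at most $C\sqrt{H^3\ell/n}$ [AMK13, Theorem 1 and its proof].
- For $n\ge2$ i.i.d. variables in $[0,1]$, the sample and population standard deviations differ by at most $\sqrt{2\log(2/\delta)/(n-1)}$, with probability at least $1-\delta$ [MP09, Theorem 10].

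Apply the first result after an affine rescaling of the rewards. Replacing $r$ by $\hat r$ changes the empirical solution by at most $H\|\hat r-r\|_\infty\le CH\sigma\sqrt{\ell/N}$. Thus $\|\tilde\theta-\theta^\star\|_\infty\le\varepsilon$ for a suitable $c_2$. For large $c_1$ we have $4\varepsilon<\Delta$, and so $\hat{\mathcal Z}=\mathcal Z^\star$.

The sample standard deviation is a seminorm bounded by $\sqrt2\,\|\cdot\|_\infty$. Applying the second result to $V^\star$ therefore gives

$$|\hat s_z-s_z|\le\sqrt2\,\varepsilon+Cb\sqrt{\ell/N}\le\sigma/2.$$

Finally, the Gaussian tail bound and Bernstein's inequality give

$$|\hat r_z+\gamma\hat P_zV^\star-\theta^\star(z)|\le C\big(s_z\sqrt{\ell/N}+b\ell/N\big).$$

The second term is dominated by the first, because $b\sqrt{\ell/N}\le\sigma$. A union bound over these events and all pairs changes only the constants. ∎

### B.3 Proof of Lemma 3

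Each concentration bound below holds simultaneously over states, pairs and the three rounds, with total failure probability at most $\delta/3$.

**The error.** Empirical occupancy measures are feasible in Step 2. Summing the coordinates of $\tilde A^\top d=e_x$ shows that every feasible $d$ has $\|d\|_1=H$. Write $g_t=V_t-V^\star$ and $d=d_{t,x}$. Since $g_{t-1}(x)=\langle d,\tilde Ag_{t-1}\rangle$,

$$g_t(x)=\langle d,\hat r-\hat AV^\star\rangle+\langle d,(\tilde A-\hat A)g_{t-1}\rangle.$$

The flow $d$ is independent of $(\hat A,\hat r)$. By the Gaussian and Bernstein bounds, the first term has absolute value at most

$$C\big(\|d\|_s\sqrt{\ell/N}+\|d\|_\infty b\ell/N\big)\le C'\rho\sqrt{\ell/N}.$$

Here we used $\|d\|_\infty\le\|d\|_s/\sigma$, $\|d\|_s\le2\rho$ and $b\sqrt{\ell/N}\le\sigma$.

The vector $g_{t-1}$ is independent of both fresh batches. Hoeffding's inequality, applied to each row, bounds the second term by $\kappa\|g_{t-1}\|_\infty$, where $\kappa=CH\sqrt{\ell/N}$.

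For large $c_1$ we have $\kappa\le\min\{H^{-1/2},H\sigma/v\}$, and hence $\kappa^3\le\sigma/v$. It follows that

$$\|g_3\|_\infty\le\kappa^3\varepsilon+3C'\rho\sqrt{\ell/N}\le(c_2+3C')\rho\sqrt{\ell/N}.$$

We take $c_4=c_2+3C'$.

**The radius.** Let $\pi$ attain $\nu_{\min}$. Let $L$ and $\tilde L$ be the matrices whose rows are its true and empirical occupancy measures. The resolvent identity gives

$$\tilde L-L=\gamma(I-\gamma\tilde P_\pi)^{-1}(\tilde P_\pi-P_\pi)L.$$

Each row of $(\tilde P_\pi-P_\pi)L$ is an average of independent centered vectors of $\|\cdot\|_s$-norm at most $2\nu_{\min}$. Its expected norm is at most $C\nu_{\min}/\sqrt N$. By the bounded differences inequality, its norm is at most $C\nu_{\min}\sqrt{\ell/N}$.

The rows of $(I-\gamma\tilde P_\pi)^{-1}$ have $\ell_1$-norm $H$. So each row of $\tilde L$ has $\|\cdot\|_s$-norm at most

$$\big(1+CH\sqrt{\ell/N}\big)\nu_{\min}\le2\nu_{\min}.$$

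These rows are feasible in Step 2. Since $\hat s_z\le2s_z$ and $\sigma\le\nu_{\min}$, we conclude that $\rho\le4\nu_{\min}$. ∎
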